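# Zeroth-Order Convex Optimization in Any Norm with Sublinearly Many Quantum Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a nonsmooth convex function on $\mathbb R^d$ through a noisy quantum evaluation oracle, when the Lipschitz constant $G$ and the radius $R$ are measured in an arbitrary norm. We show that $\widetilde O(d^{2/3}GR/\varepsilon)$ queries suffice in every norm, and fewer when the norm is close to Euclidean. Quantum gradient methods match the query complexity of their classical first-order counterparts. Our bound falls polynomially below the classical first-order lower bound in every $\ell_p$-space with $p>4/3$, over a range of accuracies. The algorithm tolerates evaluation error $\widetilde\Theta(\varepsilon^2/(GRd))$, compared with $\varepsilon^5/d^5$ for quantum mirror descent. We prove that this dependence on $d$ is optimal for general norms, up to logarithms.

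## 1 Introduction

Convex optimization is one of the few areas where classical query complexity is known almost exactly, which makes it a good place to measure quantum advantage. We consider the problem

$$\text{find }\tilde x\in\mathcal X\text{ such that } f(\tilde x)-\min_{x\in\mathcal X}f(x)\le\varepsilon. \tag{OPT}$$

Here $\mathcal X\subset\mathbb R^d$ is a known compact convex set, and $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz in a known norm $\|\cdot\|$. Some minimizer $x^\star\in\mathcal X$ satisfies $\|x-x^\star\|\le R$ for all $x\in\mathcal X$. We put $\kappa=GR/\varepsilon$ and assume $\kappa\ge1$.

Augustino et al. [AFH+25, Theorem 2.1] solve (OPT) in $\ell_p$-spaces by running the subgradient method or mirror descent on subgradients estimated from noisy function values. With the standard mirror maps this takes $\widetilde O(\kappa^2)$ queries for $p\le2$ and $\widetilde O(d^{1-2/p}\kappa^2)$ for $p>2$. The values must have error of order $\varepsilon^5/d^{4.5}$ when $p=2$, and $\varepsilon^5/d^5$ otherwise. Feeding such estimates to a cutting-plane method takes $\widetilde O(d)$ queries [CCLW20, vAGGdW20].

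Both approaches simulate a classical first-order method, so both inherit the classical first-order lower bounds. For general norms these are linear in $d$, even at constant accuracy. In this paper we give an algorithm that estimates no gradients and goes below those bounds. Our contributions are the following.

- In Section 2 we solve (OPT) in **every norm** with $\widetilde O(d^{2/3}\kappa)$ noisy evaluation queries (Theorem 2.1).
- In Section 3 we apply this to $\ell_p$-spaces, to the operator norm, and to linear optimization with a membership oracle.
- In Section 4 we show that evaluation error $\theta$ can force $2^{\Omega(d\theta)}$ queries. Hence the factor $1/d$ in our precision requirement is needed.

**Notation.** We write $\mathcal B$ for the unit ball of $\|\cdot\|$, $\|\cdot\|_*$ for the dual norm, and $f^\star=f(x^\star)$. The *Banach–Mazur distance* to Euclidean space is the least $D$ such that some Euclidean norm $|\cdot|$ satisfies

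$$\|x\|\le|x|\le D\|x\|\qquad\text{for all }x. \tag{1}$$

John's theorem gives $D\le\sqrt d$ [Pis89]. Norms of quantum states are written $\|\cdot\|_{\mathcal H}$. The notation $\widetilde O$ hides powers of $\log(2d\kappa)$.

## 2 Black-box setting: nonsmooth optimization in an arbitrary norm

*Table 1: Query complexities for (OPT), up to logarithms. The classical column is optimal in the worst case, also for randomized algorithms [NY83, BGP17].*

| Norm | Classical (1st order) | [AFH+25] (0th order) | **This work** (0th order) |
|---|---|---|---|
| $\ell_p$, $1\le p\le2$ | $\min\{\kappa^2,d\}$ | $\kappa^2$ | $d^{\frac{2}{3p}}\kappa+\sqrt{d\kappa}$ |
| $\ell_p$, $2<p<\infty$ | $\min\{\kappa^p,d\}$ | $d^{1-2/p}\kappa^2$ | $d^{\frac23(1-\frac1p)}\kappa+\sqrt{d\kappa}$ |
| $\ell_\infty$ | $d$ | $d\kappa^2$ | $d^{2/3}\kappa$ |
| arbitrary | $d$ | not treated | $d^{2/3}\kappa$ |

We use the oracle model of [AFH+25], with the finite registers made explicit.

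**Definition 1** ($\theta$-approximate binary oracle). This is a unitary $|g\rangle|y\rangle\mapsto|g\rangle|y\oplus\tilde f(g)\rangle$ with $|\tilde f(g)-f(g)|<\theta$. The values of $\tilde f$ lie in a fixed finite set. The input $g$ ranges over a fixed finite grid $\mathcal G$, which comes within $\theta/G$ of every point of the ball of radius $20R$ around a given point of $\mathcal X$.

**Theorem 2.1** (Nonsmooth optimization in any norm, informal version of Theorem C.2). *There is a quantum algorithm that solves (OPT) with*

$$\widetilde O\Big((dD^2)^{1/3}\kappa+\sqrt{d\kappa}\Big)\;\le\;\widetilde O\big(d^{2/3}\kappa\big)$$

*queries to a $\theta$-approximate binary oracle, where $\theta=\widetilde\Theta(\varepsilon^2/(GRd))$.*

The algorithm follows a quantum particle that a level set of the objective pushes toward $x^\star$. There are three ingredients.

*A moving wall.* Rescale the problem, add a penalty for leaving $\mathcal X$, and subtract a guess for $f^\star$. This gives a convex function $h$ with $h(x^\star)\le0$. A point that starts in $\{x:t\,h(x/t)\le1\}$ and moves with velocity $x^\star$ stays in that set. A wall around the set therefore cannot raise the energy seen in the frame moving with velocity $x^\star$. If the particle is still confined at time $T\approx\kappa$, then $x/T$ is nearly optimal.

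*A kinetic energy for the norm.* The energy in the moving frame must be bounded below for every possible $x^\star$. The dual norm of the momentum has this property, but it is a nonlocal operator, and its response to position measurements is hard to control. We instead add a register $q$ that tracks the momentum, and charge it $\|q\|_*$. The resulting operator is local and has initial energy $E=\widetilde O(d)$.

*A wall that can break.* The wall consists of $N$ barriers of thickness $1/N$ and height $W\approx E/N$. When the particle is detected beyond some barriers, they are removed. A detection adds kinetic energy at most $N^2D^2/E$ and releases potential energy at least $W$. The net effect is cooling once $W\gtrsim(ED^2)^{1/3}$. The particle then rarely climbs more than a few barriers, and one unit of time costs $\widetilde O(W)$ queries.

**Remark 1.** One could treat a general norm by passing to the Euclidean norm in (1), which replaces $\kappa$ by $D\kappa$. The case $D=1$ of the theorem would then give only $\widetilde O(d^{5/6}\kappa)$. The norm-dependent kinetic energy lowers the factor $D$ to $D^{2/3}$.

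**Related work.** The closest results are the upper bounds [AFH+25, CCLW20, vAGGdW20] described above. Three kinds of quantum lower bound are relevant.

- At constant accuracy, $\widetilde\Omega(\sqrt d)$ evaluation queries are needed on the cube [CCLW20].
- In the Euclidean norm, $\Omega(\kappa^2)$ queries are needed once $d$ exceeds roughly $\kappa^4$ [GKNS21].
- At inverse-polynomial accuracy, $\widetilde\Omega(d)$ queries are needed, with either evaluation [Chi26] or membership oracles [ACF+26].

Theorem 2.1 shows that no norm admits a linear lower bound for (OPT) when $\kappa$ is polynomially smaller than $d^{1/3}$.

Several tools come from earlier work. Lyapunov analyses of Schrödinger dynamics underlie Quantum Hamiltonian Descent [LHLW23], which takes $\widetilde O(d^{1.5}\kappa^2)$ queries in the Euclidean case [CHW+25]. Dissipative dynamics is used for stochastic optimization in [QLD26], and nonquadratic kinetic energies are used classically in [MPT+18]. Our extra register adapts the magnetic (lowest Landau level) description of coherent-state quantization [DK85]. Lemma B.1(c) is the IMS localization formula [CFKS87]. We pass from dynamics to queries by the state-conversion theorem [LMR+11]. Charging only for the part of the state that meets the oracle follows [BY23].

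## 3 Application to $\ell_p$-spaces, matrices, and membership oracles

**$\ell_p$-spaces.** Here $D\le d^{|1/2-1/p|}$, which gives Table 1. For $4/3<p<\infty$, take $\kappa=d^{1/\max\{2,p\}}$. Classical algorithms then need $\widetilde\Omega(d)$ queries, even with exact subgradients. Theorem 2.1 uses $\widetilde O(d^{1/2+2/(3p)})$ queries if $p\le2$, and $\widetilde O(d^{2/3+1/(3p)})$ if $p\ge2$. Both exponents are below 1. For $p=\infty$ the separation holds at constant accuracy.

**The operator norm.** On $n\times n$ matrices, $d=n^2$ and $D\le\sqrt n$. The bound is $\widetilde O(n\kappa)$, against $\widetilde O(\min\{n\kappa^2,n^2\})$ for mirror descent and cutting planes.

**Membership oracles.** The next corollary, proved in Appendix D, applies to any body that is comparable to a known symmetric one.

**Corollary 3.1.** *Let $\mathcal K$ be a convex body with $\mathcal B\subseteq\mathcal K\subseteq\rho\mathcal B$, and let $\|c\|_*\le1$ and $\varepsilon\in(0,1)$. With probability at least $2/3$, one can find $x\in\mathcal K$ with $c\cdot x\ge\max_{y\in\mathcal K}c\cdot y-\varepsilon$ using $\widetilde O(d^{2/3}\rho^2/\varepsilon)$ quantum queries to an exact membership oracle.*

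## 4 The precision requirement

At constant accuracy, Theorem 2.1 tolerates error $\Theta(1/(d\log^3d))$. The next result, also proved in Appendix D, shows that error $\omega(\log d/d)$ rules out every algorithm with polynomially many queries.

**Theorem 4.1.** *Let $k$ be even with $2\le k<d/96$, and let $\theta\ge25k/d$. Take the $\ell_1$-norm, $\mathcal X=\mathcal B$, $G=R=2$ and $\varepsilon=1/4$. Every quantum algorithm that solves (OPT) with probability $2/3$ for all $\theta$-approximate oracles makes $\Omega(2^{k/2})$ queries.*

## 5 Conclusion and discussions

At constant accuracy, noisy quantum function values suffice to solve (OPT) with $\widetilde O(d^{2/3})$ queries in every normed space. The tolerated noise has the best possible dependence on $d$ for this class of problems, up to logarithms.

*Limitations and future work.* We bound queries only, since the state-conversion theorem gives no bound on gates. For $p\le4/3$, and for fixed $p<\infty$ with $\kappa$ small relative to $d$, earlier methods use at most as many queries. In those cases the gain over [AFH+25] may be in precision alone. At constant accuracy, the optimal exponent of $d$ for general norms remains open between $1/2$ and $2/3$.

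---

# Technical Appendices

Appendix A states the two theorems on which the upper bound rests and fixes the parameters. Appendix B analyzes the dynamics. Appendix C turns it into a query algorithm. Appendix D proves Corollary 3.1 and Theorem 4.1.

## A Preliminaries

### A.1 Gaussian widths and state conversion

**Theorem A.1** (Lewis, Figiel–Tomczak-Jaegermann, Pisier; see [Pis89, Chapters 2–3]). *For every norm on $\mathbb R^d$ there is an invertible matrix $A$ such that*

$$\mathbb E\|A\gamma\|\cdot\mathbb E\|A^{-\top}\gamma\|_*\le Cd\log(2d),$$

*where $\gamma$ is a standard Gaussian vector and $C$ is an absolute constant.*

**Theorem A.2** ([LMR+11, Theorem 4.1 and Proposition 4.6]). *Let $\mathcal A$ be a set of tables $a:\mathcal G\to\Sigma$, with $\mathcal G$ and $\Sigma$ finite. Let $\alpha_a,\alpha'_a$ be unit vectors, and let $Q\ge1$. Suppose vectors $u_{ag},v_{ag}$ satisfy, for all $a,b\in\mathcal A$,*

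$$\langle\alpha_a,\alpha_b\rangle-\langle\alpha'_a,\alpha'_b\rangle=\sum_{g:\,a(g)\ne b(g)}\langle u_{ag},v_{bg}\rangle,\qquad \sum_g\|u_{ag}\|_{\mathcal H}^2\le Q,\qquad\sum_g\|v_{ag}\|_{\mathcal H}^2\le Q.$$

*Then for each fixed $\delta>0$, some quantum algorithm with $O(Q)$ queries to $a$ maps $\alpha_a\otimes|0\rangle$ to within distance $\delta$ of $\alpha'_a\otimes|0\rangle$, for every $a\in\mathcal A$.*

Our vectors will lie in $L^2$ spaces. There are finitely many of them, so we apply Theorem A.2 in their finite-dimensional span. A measurement with finitely many outcomes compresses to a POVM on that span. The dynamics therefore never needs to be discretized.

### A.2 Normalization and parameters

Move the given point of $\mathcal X$ to the origin, and rescale so that $R=1$ and $G=1/3$. Then $\|x^\star\|\le1$, $\mathcal X\subseteq2\mathcal B$ and $\varepsilon=1/(3\kappa)$. For a large absolute constant $C_0$, put

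$$T=72\kappa,\qquad E=C_0d\log^2(2dT),\qquad \Lambda=\lceil\log(100ET)\rceil,\qquad w=D^2/E,$$

$$N=\Big\lceil\min\big\{(E/D)^{2/3},\sqrt{ET}\big\}\Big\rceil,\qquad W=100E/N,\qquad \beta=W\Lambda .$$

The minimum is at least $\sqrt{C_0}\log(2dT)\ge1$. Hence $N^3\le8E/w$ and $N^2\le4ET$. Since $\Lambda=O(\log C_0+\log(2dT))$, a large enough $C_0$ gives

$$wN^2\le W/4,\qquad E\le W^2T,\qquad N\ge2\Lambda+1. \tag{2}$$

The definition of $N$ also gives

$$\beta T\le100\Lambda\max\big\{(ED^2)^{1/3}T,\sqrt{ET}\big\}=\widetilde O\big((dD^2)^{1/3}\kappa+\sqrt{d\kappa}\big). \tag{3}$$

Choose coordinates in which $|\cdot|$ from (1) is the standard Euclidean norm. Then $|x^\star|\le D$, and $|y|\le\|y\|_*$ for all $y$. Scale the matrix in Theorem A.1 so that $\mathbb E\|A\gamma\|=1/100$. Rotate the coordinates so that $AA^\top=\operatorname{diag}(\sigma_1^2,\dots,\sigma_d^2)$. For large $C_0$,

$$\mathbb E\|(\sigma_j\gamma_j)_j\|=1/100,\qquad \mathbb E\|(\gamma_j/\sigma_j)_j\|_*\le E. \tag{4}$$

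## B Convex optimization with a moving wall

### B.1 The kinetic energy

We work in $L^2(\mathbb R^d_x\times\mathbb R^d_q)$, with momentum $P=-i\nabla_x$. Inner products are linear in the second argument. Define

$$B_j=q_j-P_j+\sigma_j^{-2}\partial_{q_j},\qquad K=w\sum_{j=1}^dB_j^\dagger B_j+\|q\|_* .$$

Explicitly, $B_j^\dagger B_j=(q_j-P_j)^2-\sigma_j^{-4}\partial_{q_j}^2-\sigma_j^{-2}$. The initial state is the unit vector

$$\psi_0(x,q)\propto\prod_j\exp\Big(\frac{iq_jx_j}{2}-\frac{x_j^2}{4\sigma_j^2}-\frac{\sigma_j^2q_j^2}{4}\Big).$$

Let $\mathcal D$ be the space of $\psi\in L^2$ with $|P|^2\psi$, $|q|^2\psi$ and $\Delta_q\psi$ in $L^2$, under its natural norm. For each value of $P$, the operator $K$ is a harmonic oscillator in $q$ plus a potential of linear growth. By the Kato–Rellich theorem, $K$ is self-adjoint in each fiber. It thus defines a self-adjoint operator that commutes with $P$.

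The terms $P\cdot q$ and $\|q\|_*$ are bounded by an arbitrarily small multiple of $|q|^2$ plus a multiple of $1+|P|^2$. So $\|K\psi\|_{\mathcal H}+\|(1+|P|^2)\psi\|_{\mathcal H}$ is an equivalent norm on $\mathcal D$, and $e^{-itK}$ is a strongly continuous group on $\mathcal D$.

**Lemma B.1.** *Let $\|x^\star\|\le1$, $M=K-x^\star\cdot P$ and $\psi\in\mathcal D$. Then:*

*(a) $\langle\psi,M\psi\rangle\ge-\frac E4\|\psi\|_{\mathcal H}^2$.*

*(b) $\langle\psi_0,M\psi_0\rangle\le E$.*

*(c) If $L(x)$ is real, smooth, and constant outside a compact set, then*

$$\langle L\psi,ML\psi\rangle-\operatorname{Re}\langle L^2\psi,M\psi\rangle=w\langle\psi,|\nabla L|^2\psi\rangle .$$

*Proof.* (a) The Hermitian part of $B_j$ is $q_j-P_j$. Therefore

$$\begin{aligned}\langle\psi,x^\star\!\cdot P\,\psi\rangle&=\langle\psi,x^\star\!\cdot q\,\psi\rangle-\sum_jx_j^\star\operatorname{Re}\langle\psi,B_j\psi\rangle\\&\le\langle\psi,\|q\|_*\psi\rangle+w\sum_j\|B_j\psi\|_{\mathcal H}^2+\frac{|x^\star|^2}{4w}\|\psi\|_{\mathcal H}^2 .\end{aligned}$$

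The first two terms add up to $\langle\psi,K\psi\rangle$, and $|x^\star|^2/w\le E$.

(b) We have

$$P_j\psi_0=\Big(\frac{q_j}2+\frac{ix_j}{2\sigma_j^2}\Big)\psi_0,\qquad \sigma_j^{-2}\partial_{q_j}\psi_0=\Big(\frac{ix_j}{2\sigma_j^2}-\frac{q_j}2\Big)\psi_0 .$$

So $B_j\psi_0=0$ and $\langle\psi_0,P_j\psi_0\rangle=0$. Under $|\psi_0|^2$, the vectors $x$ and $q$ have the two Gaussian laws in (4). Thus $\langle\psi_0,M\psi_0\rangle=\mathbb E\|q\|_*\le E$.

(c) The left side is $-\frac12\langle\psi,[L,[L,M]]\psi\rangle$. The operator $M$ equals $w|P|^2$ plus terms of degree at most one in $P$, whose coefficients act only on $q$. Those terms have zero double commutator with $L$, while $[L,[L,|P|^2]]=-2|\nabla L|^2$. ∎

### B.2 The dynamics

Call $h:\mathbb R^d\to\mathbb R$ *admissible* if:

- it is smooth, convex and 1-Lipschitz in $\|\cdot\|$;
- $h(x^\star)\le0$ for some $x^\star\in\mathcal B$;
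- $h(z)\ge3$ whenever $\|z\|\ge20$.

For $t\in[1,T]$ define the height

$$s(t,x)=N\big(t\,h(x/t)-1\big).$$

With $z=x/t$, the Lipschitz bound and convexity give

$$|\nabla s|\le N,\qquad(\partial_t+x^\star\!\cdot\nabla)s=N\big(h(z)+\nabla h(z)\cdot(x^\star-z)\big)\le Nh(x^\star)\le0. \tag{5}$$

Fix a smooth function $\chi$ with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $0\le\chi'\le2$. Put

$$m(u)=\exp\Big(\Lambda\,\chi\Big(\frac{u-1}{2\Lambda}\Big)-\Lambda\Big).$$

Then $0\le m'\le m\le1$. Also $m(u)=e^{-\Lambda}$ for $u\le1$, and $m(u)=1$ for $u\ge2\Lambda+1$.

A counter $n\in\{0,\dots,N\}$ records how many barriers have been removed. For $1\le k\le N$, define the following functions of $(t,x)$:

$$V_n=W\sum_{j=n+1}^N\chi(s-j),\qquad L_k=\sqrt W\,m(s-k),\qquad\Gamma_n=\sum_{k=n+1}^NL_k^2,\qquad Z_n=iV_n+\tfrac12\Gamma_n . \tag{6}$$

If $\|x/t\|\ge20$, then $s\ge2N\ge N+2\Lambda+1$, so every $\chi$ and $m$ in (6) equals 1. The functions in (6) are therefore smooth and constant outside a compact set, and they act boundedly on $\mathcal D$. The Dyson series gives a propagator $S_n(t,t')$ for

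$$\partial_t\psi=-iK\psi-Z_n\psi. \tag{7}$$

Its trajectories from $\mathcal D$ are continuous in $\mathcal D$ and continuously differentiable in $L^2$.

The counter jumps from $n$ to $k>n$ with amplitude $L_k$, and we store the jumps coherently. A *record* is a list $\omega=(t_1,n_1;\dots;t_r,n_r)$ with

$$1\le t_1<\dots<t_r\le T,\qquad 0<n_1<\dots<n_r\le N .$$

We give the times Lebesgue measure and the counters counting measure. The empty record has mass one. Put $n(\omega)=n_r$, with $n(\varnothing)=0$. Define

$$\Psi(t,\omega)=S_{n_r}(t,t_r)L_{n_r}(t_r)\cdots S_{n_1}(t_2,t_1)L_{n_1}(t_1)S_0(t_1,1)\psi_0$$

if $t_r\le t$, and $\Psi(t,\omega)=0$ otherwise. For the empty record, $\Psi(t,\varnothing)=S_0(t,1)\psi_0$.

We regard $\Psi(t)$ as an $L^2$ function of $(\omega,x,q)$. A family of operators $A=(A_n)$ acts on it through $A_{n(\omega)}$, and we write $\langle A\rangle_t=\langle\Psi(t),A\Psi(t)\rangle$. The state $\Psi(1)$ does not depend on $h$.

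Let primed objects belong to a second admissible function. Abbreviate $\psi=\Psi(t,\omega)$, $\psi'=\Psi'(t,\omega)$ and $n=n(\omega)$. The inner product $\langle\Psi,A\Psi'\rangle$ is a finite sum of integrals over simplices, so the Leibniz rule gives

$$\frac d{dt}\langle\Psi,A\Psi'\rangle=\int_{t_r<t}\Big(\partial_t\langle\psi,A_n\psi'\rangle+\sum_{k>n}\langle L_k\psi,A_kL'_k\psi'\rangle\Big)d\omega . \tag{8}$$

The sum is the boundary term from records whose last jump occurs at time $t$.

Write $\mathbf L\Psi=(\mathbf 1[k>n]L_k\Psi)_{k=1}^N$. Taking $A=I$ in (8) and using (7),

$$-\frac d{dt}\langle\Psi,\Psi'\rangle=\langle Z\Psi,\Psi'\rangle+\langle\Psi,Z'\Psi'\rangle-\langle\mathbf L\Psi,\mathbf L'\Psi'\rangle . \tag{9}$$

For every value of $s$ we have

$$\overline{Z_n}+Z_n-\sum_{k>n}L_k^2=0. \tag{10}$$

In particular, $\Psi(t)$ is a unit vector for all $t$.

### B.3 Convergence and dissipation

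**Proposition B.2.** *Let $h$ be admissible. Measuring $x$ in $\Psi(T)$ gives $h(x/T)<3/T$ with probability at least $0.94$. Moreover,*

$$\int_1^T\|Z\Psi\|_{\mathcal H}^2\,dt\le100\beta^2T,\qquad\int_1^T\|\mathbf L\Psi\|_{\mathcal H}^2\,dt\le20\beta T. \tag{11}$$

*Proof.* We use the Lyapunov function $\mathcal E(t)=\langle A\rangle_t$, where

$$A_n=K-x^\star\!\cdot P+V_n+\tfrac12Wn .$$

*Initial value.* We have $h(x)\le\|x-x^\star\|\le\|x\|+1$. So at $t=1$,

$$V_0\le W\max\{s,0\}\le WN\|x\|=100E\|x\| .$$

By (4) and Lemma B.1(b), $\mathcal E(1)\le2E$.

*Derivative.* Since $K$ commutes with $P$, we have $i[K+V_n,A_n]=x^\star\cdot\nabla V_n$ as forms on $\mathcal D$. Equation (7) gives

$$\partial_t\langle\psi,A_n\psi\rangle=\langle\psi,(\partial_tV_n+x^\star\!\cdot\nabla V_n)\psi\rangle-\sum_{k>n}\operatorname{Re}\langle L_k^2\psi,A_n\psi\rangle .$$

The first term is nonpositive by (5), because $V_n$ is a nondecreasing function of $s$. Insert the second term in (8) and apply Lemma B.1(c). This gives

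$$\mathcal E'(t)\le\int\sum_{k>n}\langle\psi,Y_{nk}\psi\rangle\,d\omega,\qquad Y_{nk}=w|\nabla L_k|^2-L_k^2\Big(V_n-V_k-\tfrac12W(k-n)\Big).$$

We bound $Y_{nk}$ pointwise in two cases.

- If $s-k\ge1$, then $\chi(s-j)=1$ for all $j\le k$, so $V_n-V_k=W(k-n)$. By $m'\le m$, (5) and (2), we have $w|\nabla L_k|^2\le wN^2L_k^2\le\frac W4L_k^2$. Hence $Y_{nk}\le-\frac W4(k-n)L_k^2$.
- If $s-k<1$, then $\nabla L_k=0$ and $L_k^2=We^{-2\Lambda}$. Since $V_n\ge V_k$, we get $Y_{nk}\le-\frac W4(k-n)L_k^2+W^2Ne^{-2\Lambda}$.

Put $\Xi_n=\sum_{k>n}(k-n)\,m(s-k)^2$. Summing over $k$ and using $W^2N^2e^{-2\Lambda}\le T^{-2}$ gives

$$\mathcal E'(t)\le-\tfrac14W^2\langle\Xi\rangle_t+T^{-2}.$$

Integrate, and apply Lemma B.1(a) at time $T$:

$$\big\langle V_n+\tfrac12Wn\big\rangle_T+\frac{W^2}4\int_1^T\langle\Xi\rangle_t\,dt\le2E+1+\frac E4\le3E. \tag{12}$$

Both terms on the left are nonnegative.

*Success probability.* If $h(x/T)\ge3/T$, then $s\ge2N\ge N+1$. In that case $V_n=W(N-n)$, so $V_n+Wn/2\ge WN/2=50E$. By (12) and Markov's inequality, this event has probability at most $0.06$.

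*Size of $Z$.* Fix $s$ and $n$. Let $r$ count the indices $k\in\{n+1,\dots,N\}$ with $s-k\ge2\Lambda+1$. These indices are $n+1,\dots,n+r$, so $\Xi_n\ge r^2/2$.

At most $2\Lambda+1$ further indices have $s-k>0$. The remaining ones have $\chi(s-k)=0$ and $m(s-k)^2=e^{-2\Lambda}\le1/N$. Thus $V_n$ and $\Gamma_n$ are both at most $W(r+4\Lambda)$, and

$$|Z_n|^2\le\tfrac54W^2(r+4\Lambda)^2\le5W^2\Xi_n+40\beta^2 .$$

By (12) and (2),

$$\int_1^T\|Z\Psi\|_{\mathcal H}^2dt\le60E+40\beta^2T\le100\beta^2T .$$

Finally, $\|\mathbf L\Psi\|_{\mathcal H}^2=\langle\Gamma\rangle_t\le2\|Z\Psi\|_{\mathcal H}$. The second bound in (11) follows by Cauchy–Schwarz. ∎

## C From the dynamics to a query algorithm

We first solve the problem given a guess $\lambda$ for the optimal value.

**Proposition C.1.** *There is an absolute constant $c_1>0$ with the following property. Let $\theta\le c_1/(E\Lambda T^2)$ and $\lambda\in\mathbb R$. There is an algorithm that always makes $O(\beta T)$ queries and returns a point $\hat x\in\mathcal X$. If $f^\star\le\lambda\le f^\star+2$, then $f(\hat x)\le\lambda+\varepsilon/4$ with probability at least $2/3$.*

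*Proof.* Let $\mathcal A$ be the finite set of oracle tables that arise from some instance with $f^\star\le\lambda\le f^\star+2$. For each $a\in\mathcal A$, fix one such instance $f_a$.

*Step 1: an admissible function for each table.* Put $F_a=f_a+\frac23\operatorname{dist}(\cdot,\mathcal X)$, with distance measured in $\|\cdot\|$. This function is convex and 1-Lipschitz. If $\pi(z)$ is a nearest point of $\mathcal X$ to $z$, then

$$F_a(z)\ge f_a(\pi(z))+\tfrac13\operatorname{dist}(z,\mathcal X). \tag{13}$$

Convolve $F_a$ with a smooth symmetric probability density supported in $\theta\mathcal B$, and subtract $\lambda+\theta$. The result $h_a$ is smooth, convex and 1-Lipschitz, and

$$F_a-\lambda-\theta\le h_a\le F_a-\lambda .$$

It is nonpositive at the minimizer of $f_a$ over $\mathcal X$. For $\|z\|\ge20$, (13) gives $h_a(z)\ge6-2-\theta\ge3$. So $h_a$ is admissible. Let $\Psi_a$, $Z^a$ and $\mathbf L^a$ be the associated objects from Appendix B.

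*Step 2: a factorization of the Gram matrix.* Define the following vector-valued $L^2$ function of $(t,\omega,x,q)$:

$$u_a=\big(\beta^{-1/2}Z^a\Psi_a,\ \beta^{1/2}\Psi_a,\ \mathbf L^a\Psi_a\big).$$

Let $J(y_1,y_2,y_3)=(y_2,y_1,-y_3)$, which is a Hermitian unitary. Integrating (9) and using (11) gives

$$1-\langle\Psi_a(T),\Psi_b(T)\rangle=\langle u_a,Ju_b\rangle,\qquad\|u_a\|_{\mathcal H}^2\le121\beta T. \tag{14}$$

*Step 3: coefficients that depend on one oracle value.* For $\|z\|\le20$, let $[z]\in\mathcal G$ be a nearest grid point, with ties broken by a fixed rule. Then $\|z-[z]\|\le3\theta$. Put

$$\tilde h_a(z)=\begin{cases}a([z])+\frac23\operatorname{dist}(z,\mathcal X)-\lambda,&\|z\|\le20,\\ 3,&\|z\|>20.\end{cases}$$

Define $\tilde s^a$, $\tilde Z^a$ and $\tilde{\mathbf L}^a$ from $\tilde h_a$ by the same formulas as before. Keeping the state $\Psi_a$ unchanged, put

$$\tilde u_a=\big(\beta^{-1/2}\tilde Z^a\Psi_a,\ \beta^{1/2}\Psi_a,\ \tilde{\mathbf L}^a\Psi_a\big).$$

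The integrand of $\langle\tilde u_a,J\tilde u_b\rangle$ is

$$\overline{\Psi_a}\,\Psi_b\Big(\overline{\tilde Z^a_n}+\tilde Z^b_n-\sum_{k>n}\tilde L_k^a\tilde L_k^b\Big).$$

By (10), it vanishes wherever $\tilde s^a=\tilde s^b$. This is the case if $\|x/t\|>20$ or $a([x/t])=b([x/t])$. Let $\Pi_g$ be multiplication by the indicator of $\{\|x/t\|\le20,\ [x/t]=g\}$. Then

$$\langle\tilde u_a,J\tilde u_b\rangle=\sum_{g:\,a(g)\ne b(g)}\langle\Pi_g\tilde u_a,J\Pi_g\tilde u_b\rangle . \tag{15}$$

Next we compare $u_a$ with $\tilde u_a$. They agree where $\|x/t\|>20$, since every $\chi$ and $m$ equals 1 there. Elsewhere $|h_a-\tilde h_a|\le3\theta$, so

$$|s^a-\tilde s^a|\le\nu:=3NT\theta .$$

At any value of $s$, at most one $\chi'(s-j)$ and at most $2\Lambda$ of the $m'(s-k)$ are nonzero. Hence $|\partial_sZ_n|\le4\beta$ and $\sum_k|\partial_sL_k|^2\le2\beta$. It follows that

$$\|u_a-\tilde u_a\|_{\mathcal H}^2\le18\beta T\nu^2 .$$

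We have $\beta T\ge1$ by (2), and $\beta T\nu=300E\Lambda T^2\theta\le300c_1$. So $\nu\le1$ for small $c_1$, and $\|\tilde u_a\|_{\mathcal H}^2=O(\beta T)$.

*Step 4: absorbing the noise.* Put

$$e_a^\pm=\frac1{\sqrt2}\Big(\frac{u_a-\tilde u_a}{\sqrt\nu}\pm\frac{\sqrt\nu}2J(u_a+\tilde u_a)\Big).$$

Then $\eta:=\max_{a,\pm}\|e_a^\pm\|_{\mathcal H}^2=O(\beta T\nu)=O(c_1)$. Expanding the inner products gives

$$\langle e_a^+,e_b^+\rangle-\langle e_a^-,e_b^-\rangle=\langle u_a,Ju_b\rangle-\langle\tilde u_a,J\tilde u_b\rangle .$$

Together with (14), this says

$$\big(1+\langle e_a^-,e_b^-\rangle\big)-\big(\langle\Psi_a(T),\Psi_b(T)\rangle+\langle e_a^+,e_b^+\rangle\big)=\langle\tilde u_a,J\tilde u_b\rangle . \tag{16}$$

For $a=b$ the right side is zero by (15), so $\|e_a^+\|_{\mathcal H}=\|e_a^-\|_{\mathcal H}$. Let $r_a=(\eta-\|e_a^+\|_{\mathcal H}^2)^{1/2}$. Define the unit vectors

$$\alpha_a=\frac{\Psi(1)\oplus e_a^-\oplus r_a}{\sqrt{1+\eta}},\qquad\alpha'_a=\frac{\Psi_a(T)\oplus e_a^+\oplus r_a}{\sqrt{1+\eta}} .$$

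By (15) and (16), they satisfy the hypothesis of Theorem A.2 with

$$u_{ag}=\Pi_g\tilde u_a/\sqrt{1+\eta},\qquad v_{ag}=Ju_{ag},\qquad Q=O(\beta T).$$

The bound on $Q$ holds because the projections $\Pi_g$ are mutually orthogonal.

Run the algorithm of Theorem A.2 on $\Psi(1)\oplus0\oplus0$. This state is independent of $a$ and lies within $O(\sqrt\eta)$ of $\alpha_a$. The output is therefore within $\delta+O(\sqrt\eta)$ of $\Psi_a(T)\oplus0\oplus0$. Choose $\delta$ and $c_1$ so that this distance is at most $0.1$.

*Step 5: the output.* Measure $g=[x/T]$ in the first summand and return $\pi(g)$. If there is no such outcome, return $0$. The outcome probabilities differ from those of $\Psi_a(T)$ by at most $0.1$ in total variation.

By Proposition B.2, with probability at least $0.84$ we have $g=[z]$ for some $z$ with $h_a(z)<3/T$. Any such $z$ has $\|z\|<20$ by admissibility.

The true objective $f$ differs from $f_a$ by at most $2\theta$ on the grid. Using (13) for $f$,

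$$f(\pi(g))\le F_a(g)+2\theta\le F_a(z)+5\theta\le\lambda+3/T+6\theta .$$

Since $3/T=\varepsilon/8$, and $6\theta\le\varepsilon/8$ for small $c_1$, this is at most $\lambda+\varepsilon/4$. ∎

**Theorem C.2** (Nonsmooth optimization in any norm). *There is an absolute constant $c>0$ with the following property. Fix any norm on $\mathbb R^d$, at Banach–Mazur distance $D$ from Euclidean space. Fix $\mathcal X,G,R,\varepsilon$ as in Section 1, and let*

$$\theta\le\frac{c\,\varepsilon^2}{GR\,d\log^3(2d\kappa)} .$$

*There is a quantum algorithm that, for every instance $f$ and every $\theta$-approximate binary oracle for it, solves (OPT) with probability at least $2/3$ using $\widetilde O\big((dD^2)^{1/3}\kappa+\sqrt{d\kappa}\big)$ queries. The hidden constants do not depend on the norm.*

*Proof.* After normalization, a small enough $c$ gives $\theta\le c_1/(E\Lambda T^2)$ and $\theta\le\varepsilon/16$. One query at the nearest grid point estimates $f$ at any point of $\mathcal X$ to within $2\theta$. Let $v$ be this estimate at $0$.

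We bisect an interval $[\lambda_-,\lambda_+]$ and keep a point $\tilde x\in\mathcal X$, with the invariant

$$\lambda_-\le f^\star,\qquad f(\tilde x)\le\lambda_++\varepsilon/2 .$$

Since $0\le f(0)-f^\star\le1/3$, the invariant holds initially for $[v-1,v]$ and $\tilde x=0$. Every $\lambda$ in this interval is at most $f^\star+2$.

At the midpoint $\lambda$, run the algorithm of Proposition C.1 $O(\log(2\kappa))$ times and estimate $f$ at each output.

- If some estimate is at most $\lambda+\varepsilon/4+2\theta$, store that output as $\tilde x$ and set $\lambda_+=\lambda$. This always preserves the invariant.
- Otherwise set $\lambda_-=\lambda$. This breaks the invariant only if $\lambda>f^\star$ and all the runs failed.

After $O(\log(2\kappa))$ steps the interval has length at most $\varepsilon/2$. By a union bound, the invariant holds throughout with probability at least $2/3$. In that case $f(\tilde x)\le f^\star+\varepsilon$. The query bound follows from (3). ∎

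## D Membership oracles and the precision lower bound

### D.1 Proof of Corollary 3.1

Let $\gamma_{\mathcal K}(x)=\inf\{r>0:x\in r\mathcal K\}$. This function is sublinear and at most $\|x\|$, so it is convex and 1-Lipschitz. On $\mathcal X=\rho\mathcal B$, minimize

$$f(x)=-c\cdot x+\rho\max\{\gamma_{\mathcal K}(x)-1,0\}$$

to accuracy $\varepsilon/2$. Here $G=1+\rho$ and $R=2\rho$, so $\kappa=O(\rho^2/\varepsilon)$.

Bisection along the ray through $x$ computes $\gamma_{\mathcal K}(x)$ to the required precision with logarithmically many membership queries. Running it reversibly gives the oracle of Definition 1, so Theorem C.2 applies.

Let $x$ be the output. The point $x'=x/\max\{1,\gamma_{\mathcal K}(x)\}$ lies in $\mathcal K$. Since $c\cdot x'\le\rho$,

$$-c\cdot x'\le f(x)\le-\max_{y\in\mathcal K}c\cdot y+\varepsilon/2 .$$

In the last rescaling we use an upper estimate of $\gamma_{\mathcal K}(x)$ with error at most $\varepsilon/(2\rho)$. This keeps the point feasible and loses at most another $\varepsilon/2$. ∎

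### D.2 Proof of Theorem 4.1

As in [RL16], we use the noise to hide a random instance behind a fixed function. Write $x_i^+$ and $x_i^-$ for the positive and negative parts of $x_i$. Let $S\subseteq\{1,\dots,d\}$ be a uniformly random set of size $k$. Define

$$\mu_S(x)=\min_{I\subseteq S,\ |I|=k/2}\ \sum_{i\in I}x_i^+,\qquad f_S(x)=\max\Big\{\sum_ix_i^--\mu_S(x),\ 2\|x\|_1-3\Big\}.$$

The first entry of the maximum equals $\max_I\big(\sum_{i\notin I}x_i^--\sum_{i\in I}x_i\big)$. So $f_S$ is convex and 2-Lipschitz in $\ell_1$. Let $f_0$ be given by the same formula with $\mu_S$ replaced by zero.

Call $x$ *marked* if $\|x\|_1\le3$ and $\mu_S(x)>24k/d$. If $\|x\|_1>3$, then $f_S(x)=f_0(x)$. Hence $|f_S-f_0|\le24k/d$ at every unmarked point. The oracle returns $f_0$ at unmarked points and $f_S$ at marked points, rounded by a fixed rule with error less than $k/d$. It is $\theta$-approximate for $f_S$.

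Fix $x$ with $\|x\|_1\le3$. At most $d/16$ of its coordinates exceed $48/d$. If $x$ is marked, more than $k/2$ elements of $S$ index such coordinates. So every fixed $x$ is marked with probability at most

$$\binom{k}{k/2}16^{-k/2}\le2^{-k}.$$

The uniform probability vector on $S$ has value $-1/2$. Every $1/4$-optimal point therefore has $\mu_S\ge1/4>24k/d$, and is marked.

Now apply the hybrid argument of [BBBV97] to an algorithm with $Q$ queries. Consider its run with the oracle for $f_0$, which is independent of $S$. Each query has expected squared amplitude at most $2^{-k}$ on marked points, and so does the output. Replacing one query by the oracle for $f_S$ changes the state by at most $2\cdot2^{-k/2}$, in root mean square over $S$. By the triangle inequality, success probability $2/3$ requires

$$\sqrt{2/3}\le(2Q+1)\,2^{-k/2}.$$

Hence $Q=\Omega(2^{k/2})$. ∎
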